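# Arrhenius bounds on the efficiency of overdamped energy harvesting from anisotropic fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an overdamped system with any number of degrees of freedom, some in contact with a bath at temperature $T_h$ and the rest with a bath at $T_c<T_h$, that is driven around a cycle by a time-varying potential. We ask what fraction of the heat drawn from the hot bath can become work once the leak between the baths is counted. Assuming only that the force is conservative with polynomial growth and that the state has finite moments, we prove that this fraction is at most $1-T_c/T_*$, where $T_*=T_h-\frac12(T_h-T_c)e^{-2\mathcal B/k_BT_c}$. The barrier $\mathcal B$ is an integrated modulus of non-convexity of the potential. It vanishes for convex traps and equals the height of the hump for a symmetric quartic double well. Thus no convex trap, driven at any speed and in any dimension, has efficiency above $(T_h-T_c)/(T_h+T_c)$. Conversely, a slow double-well cycle approaches the Carnot efficiency exponentially fast in $\mathcal B$. The smallest gap to Carnot therefore lies between two decaying exponentials in $\mathcal B$, whose rates we do not match.

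## I. Introduction

Stochastic thermodynamics assigns heat and work to the individual degrees of freedom (DoF) of a small system, and so lets one ask how good an engine such a system can be [1,2]. When two temperatures act at once, the standard example is the Brownian gyrator [3]. It was shown in [4] that periodically deforming its quadratic trap yields work, equal to a weighted area less a squared Wasserstein length. Ventura Siches, Movilla Miangolarra and Georgiou [5] lowered the dissipation by letting the entropy of the state vary. Zhao and Xu [6] recently settled the isoperimetric questions raised in these works, and showed that anharmonic traps escape the resulting speed limit.

The efficiency in [4,5] compares work with quasi-static work. It omits the housekeeping heat that leaks between the baths [7], a loss that [5] leaves for future study. This loss can exceed the work by orders of magnitude [6], and it underlies the classical objection to Feynman's ratchet [8]. The Carnot efficiency can be approached with a non-conservative load [9], and in a high-barrier limit of the ratchet [10]. The work of a two-bath engine is bounded in terms of an information flow [11], which in a static potential is tied to entropy production [12]. To our knowledge, no bound below Carnot has been published for general time-dependent potentials.

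Here we obtain such a bound, and show that the resource needed to approach Carnot is non-convexity of the potential. The bound depends only on the two temperatures and on the applied control. The states need not be Gaussian, log-concave, or close to a steady state. This matters even for convex traps: a flat-bottomed trap, closed suddenly around a wide cloud, piles up probability at its edges.

The proof lets the state diffuse freely while the potential flattens under a Hamilton–Jacobi equation. At equal temperatures, our estimate along this joint flow reduces to Wibisono's formula for relative Fisher information [13]. To follow non-convexity along the flow we adapt the coupling arguments of Conforti [14] and of Chaintron, Conforti and Eichinger [15].

## II. Model

We use units in which $k_B$ and the friction coefficient equal one. The position $X_t\in\mathbb R^n$ obeys

$$dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2T}\,dB_t,\qquad T=\mathrm{diag}(T_1,\dots,T_n).$$

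The indices are split into two nonempty sets, with $T_i=T_h$ for $i\in\mathsf H$ and $T_j=T_c$ for $j\in\mathsf C$, where $T_h>T_c>0$. We write

$$\Delta T=T_h-T_c,\qquad \bar T=\tfrac12(T_h+T_c),\qquad \eta_C=\Delta T/T_h .$$

The state $\rho_t$ solves the Fokker–Planck equation

$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=-\nabla U-Ts,\qquad s=\nabla\log\rho. \tag{1}$$

A *cycle* of period $t_f$ consists of:

- potentials $U(t,\cdot)\in C^1$, with $\nabla U$ jointly measurable and of polynomial growth, uniformly in $t$;
- a weakly continuous distributional solution of (1) with $\rho_0=\rho_{t_f}$, whose moments of every order are bounded in $t$.

Jumps of the potential in time are allowed. We write $\oint$ for $\int_0^{t_f}dt$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$. As shown in Appendix A, every cycle satisfies

$$\oint\|s\|^2<\infty,\qquad \oint\langle v,s\rangle=0. \tag{2}$$

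The second identity expresses the periodicity of the entropy.

The heat drawn from the hot bath is $\mathcal Q_h=\oint\sum_{i\in\mathsf H}\langle\partial_iU,v_i\rangle$, and $\mathcal Q_c$ is defined likewise [1]. The work output is $\mathcal W_{\rm out}=\mathcal Q_h+\mathcal Q_c$. Set

$$\mathcal D_h=\oint\sum_{i\in\mathsf H}\|v_i\|^2,\qquad \mathcal D_c=\oint\sum_{j\in\mathsf C}\|v_j\|^2,\qquad \mathcal I=-\oint\sum_{i\in\mathsf H}\langle v_i,s_i\rangle .$$

The total dissipation $\mathcal D=\mathcal D_h+\mathcal D_c$ includes the housekeeping part. The information flow $\mathcal I$ is the entropy passed from the hot DoF to the cold DoF in one period. By (1) and (2),

$$\mathcal Q_h=T_h\mathcal I-\mathcal D_h,\qquad \mathcal Q_c=-T_c\mathcal I-\mathcal D_c. \tag{3}$$

The entropy production is therefore $\sigma=\mathcal D_h/T_h+\mathcal D_c/T_c$, and

$$\eta_C\mathcal Q_h=\mathcal W_{\rm out}+T_c\sigma. \tag{4}$$

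When $\mathcal W_{\rm out}>0$ we define the efficiency as $\eta=\mathcal W_{\rm out}/\mathcal Q_h$.

We measure non-convexity as in the theory of reflection coupling [16]. A *modulus* of $U\in C^1(\mathbb R^n)$ is a Lipschitz, compactly supported function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that

$$(\nabla U(x)-\nabla U(x'))\cdot(x-x')\ge-|x-x'|\,\omega(|x-x'|)\quad\text{for all }x,x'.$$

The *barrier* of $U$ is

$$\mathcal B(U)=\inf_\omega\ \frac14\int_0^\infty\omega(r)\,dr, \tag{5}$$

with $\mathcal B(U)=\infty$ if there is no modulus. The barrier of a cycle is $\mathcal B=\sup_t\mathcal B(U(t,\cdot))$.

The barrier is zero for convex potentials, and finite for $C^2$ potentials that are uniformly convex outside a ball. For $U(x)=b(x^2-1)^2$ on the line, the least modulus is $4br(1-r^2/4)_+$. Hence $\mathcal B(U)=b$, the height of the hump.

In the next section we bound $\mathcal I$ in terms of dissipation and barrier, and deduce how close $\eta$ can come to $\eta_C$.

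## III. Results and analysis

The second law states that $\mathcal Q_h/T_h+\mathcal Q_c/T_c\le0$. Our main result is that this remains true when $T_h$ is moved within an interval set by the barrier.

**Theorem 1.** *Every cycle with barrier $\mathcal B<\infty$ satisfies*

$$\tfrac12\Delta T\,|\mathcal I|\le e^{2\mathcal B/T_c}\sqrt{\bar T\sigma\mathcal D}. \tag{6}$$

*Consequently,*

$$\frac{\mathcal Q_h}{\Theta}+\frac{\mathcal Q_c}{T_c}\le0\qquad\text{whenever}\quad|\Theta-T_h|\le\tfrac12\Delta T\,e^{-2\mathcal B/T_c}. \tag{7}$$

*If $\mathcal W_{\rm out}>0$, then*

$$\eta\le1-\frac{T_c}{T_h-\frac12\Delta T\,e^{-2\mathcal B/T_c}}. \tag{8}$$

*In particular, if $U(t,\cdot)$ is convex for every $t$, an engine has*

$$\eta\le\frac{T_h-T_c}{T_h+T_c},$$

*and a refrigerator ($\mathcal Q_c>0$) has $\mathcal Q_c/|\mathcal W_{\rm out}|\le\frac23\,T_c/\Delta T$, two thirds of the Carnot value.*

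An exponential dependence on the barrier cannot be avoided.

**Theorem 2.** *Fix $n$, $T$ and $0<\mu<T_c/(2\bar T^2)$. For every sufficiently large $b$ there is a cycle with $\mathcal B\le b$ and $\eta\ge\eta_C-e^{-\mu b}$. Its period is exponential in $b$, and its work output tends to $\Delta T\log2$ as $b\to\infty$.*

Let $\eta^*(b)$ be the supremum of $\eta$ over cycles with $\mathcal B\le b$. For large $b$, the two theorems give

$$\frac{T_c\Delta T}{2T_h^2}\,e^{-2b/T_c}\ \le\ \eta_C-\eta^*(b)\ \le\ e^{-\mu b}. \tag{9}$$

At fixed temperatures and dimension, a barrier of order $\log(1/\epsilon)$ is thus necessary and sufficient to come within $\epsilon$ of Carnot. We prove Theorem 1 in Sections III A–C and Theorem 2 in Section III D.

### A. Geometric analysis

As in [4,5], we turn a line integral over the cycle into a surface integral. Our surface is the half-infinite cylinder swept out when every state on the cycle diffuses freely for an auxiliary time $\tau$.

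Let $X\sim\rho_t$, let $N$ be an independent standard Gaussian vector, and let $\rho^\tau$ be the density of $Y_\tau=X+\sqrt{2\tau T}\,N$. Then

$$\partial_\tau\rho^\tau=\Delta_T\rho^\tau,\qquad \Delta_T:=\sum_kT_k\partial_k^2 .$$

Put $s^\tau=\nabla\log\rho^\tau$ and $v^\tau(x)=\mathbb E[v(X)\mid Y_\tau=x]$. Convolving (1) with the Gaussian kernel gives

$$\partial_t\rho^\tau+\nabla\cdot(\rho^\tau v^\tau)=0. \tag{10}$$

Norms of objects that depend on $\tau$ are taken in $L^2(\rho^\tau)$. Appendix A justifies the integrations by parts and the limits $\tau\to0$ used below.

Let $\mathcal L=\Delta_T+2(Ts^\tau)\cdot\nabla$. Both $\rho^\tau s^\tau$ and $\rho^\tau v^\tau$ solve the same heat equation as $\rho^\tau$, so

$$(\partial_\tau-\mathcal L)s^\tau=0,\qquad(\partial_\tau-\mathcal L)v^\tau=0. \tag{11}$$

Integration by parts gives $\frac{d}{d\tau}\int f\rho^\tau=\int\rho^\tau(\partial_\tau-\mathcal L)f$. Applied to a product, this becomes

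$$\frac{d}{d\tau}\langle f,g\rangle=\langle(\partial_\tau-\mathcal L)f,g\rangle+\langle f,(\partial_\tau-\mathcal L)g\rangle-2\sum_kT_k\langle\partial_kf,\partial_kg\rangle. \tag{12}$$

Taking $f=g=v_i^\tau$, we find for every index $i$ that

$$2\int_0^\infty\sum_kT_k\|\partial_kv_i^\tau\|^2\,d\tau\le\|v_i\|^2. \tag{13}$$

Write $G_{ik}=\partial_i\partial_k\log\rho^\tau$ and define

$$\mathcal K(\rho)=2\int_0^\infty\sum_{i\in\mathsf H,\,j\in\mathsf C}\|G_{ij}\|^2\,d\tau .$$

This measures the dependence between the hot and cold coordinates, summed over all length scales.

**Lemma 1.** *Every cycle satisfies*

$$|\mathcal I|\le\Big(\oint\mathcal K(\rho_t)\Big)^{1/2}\Big(\sqrt{T_c\mathcal D_h}+\sqrt{T_h\mathcal D_c}\Big).$$

*Proof.* Let $\mathcal I(\tau)=-\oint\sum_{i\in\mathsf H}\langle v_i^\tau,s_i^\tau\rangle$, so that $\mathcal I(0^+)=\mathcal I$. Since $\|v^\tau\|\le\|v\|$ and $\|s_i^\tau\|^2\le1/(2T_i\tau)$, we have $\mathcal I(\infty)=0$. By (11) and (12),

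$$\frac{d\mathcal I}{d\tau}=2\oint\sum_{i\in\mathsf H}\sum_{k}T_k\langle G_{ik},\partial_kv_i^\tau\rangle. \tag{14}$$

Next, (10) implies

$$(\partial_t+v^\tau\cdot\nabla)s_k^\tau=-\nabla\cdot(\rho^\tau\partial_kv^\tau)/\rho^\tau,$$

and hence $\frac{d}{dt}\|s_k^\tau\|^2=2\sum_i\langle G_{ik},\partial_kv_i^\tau\rangle$. Summing over $k\in\mathsf H$ and using periodicity,

$$0=2\oint\sum_{k\in\mathsf H}\sum_i\langle G_{ik},\partial_kv_i^\tau\rangle .$$

Subtract $T_h$ times this identity from (14). The terms with two hot indices cancel, and integration in $\tau$ leaves

$$\mathcal I=2\int_0^\infty\!\oint\sum_{i\in\mathsf H,\,j\in\mathsf C}\big\langle G_{ij},\ T_h\partial_iv_j^\tau-T_c\partial_jv_i^\tau\big\rangle\,d\tau. \tag{15}$$

Apply the Cauchy–Schwarz inequality to each of the two terms, and then (13). ∎

### B. Flattening the trap

It remains to bound $\mathcal K(\rho)$ by the rate of dissipation. Because the force is a gradient, the curl of $v$ is proportional to the hot–cold block of $\nabla^2\log\rho$. This relation fails for $v^\tau$, since a conditional average of a gradient need not be a gradient.

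To preserve it, we let the potential evolve by $\partial_\tau U=\Delta_TU-|\nabla U|^2$. Its gradient $p$ then solves

$$\partial_\tau p=\Delta_Tp-2(p\cdot\nabla)p,\qquad p|_{\tau=0}=\nabla U. \tag{16}$$

The next lemma says that the negative curvature accumulated over this entire flow is controlled by the initial barrier. The comparison with a scalar Burgers equation, and its solution by the Cole–Hopf transform, follow [14,15]. There the diffusion and the Hamiltonian share one matrix, which is not so in (16). We therefore give a direct proof, by a two-point maximum principle in the manner of [17].

**Lemma 2.** *Let $U$ be smooth, with bounded derivatives of all orders $\ge2$, and let $\omega_0$ be a modulus of $U$. Then (16) has a smooth solution for all $\tau\ge0$, whose spatial derivatives of orders $\ge1$ are bounded on bounded $\tau$-intervals. The matrix $K=\nabla p$ is symmetric, and $K\succeq-\kappa(\tau)I$ for a function $\kappa\ge0$ with*

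$$\int_0^\infty\kappa\,d\tau\le\beta:=\frac1{4T_c}\int_0^\infty\omega_0\,dr .$$

*Proof.* By Appendix B, the solution exists as long as $K$ stays bounded, and $K$ is symmetric and bounded above. It suffices to prove the lower bound, with a bounded $\kappa$, on any compact interval of existence.

*The comparison function.* Let $\psi$ be the bounded solution on $\mathbb R$ of

$$\partial_\tau\psi=4T_c\,\partial_r^2\psi,\qquad\psi(0,r)=\exp\Big(\frac1{4T_c}\int_0^{|r|}\omega_0\Big).$$

Then $1\le\psi\le e^\beta$, and $\psi$ is even and nondecreasing in $|r|$. Its first two $r$-derivatives are bounded, because $\omega_0$ is bounded, Lipschitz, and zero at the origin.

Hence $\omega=4T_c\,\partial_r\log\psi$ is bounded and has bounded $r$-derivative. It is nonnegative for $r\ge0$, and

$$\partial_\tau\omega=4T_c\,\partial_r^2\omega+2\omega\,\partial_r\omega,\qquad\omega(\tau,0)=0,\qquad\omega(0,\cdot)=\omega_0 .$$

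Set

$$\kappa(\tau)=\partial_r\omega(\tau,0)=\partial_\tau\log\psi(\tau,0).$$

The first expression shows that $\kappa$ is bounded and nonnegative. The second shows that $\int_0^\infty\kappa\le\beta$.

*The two-point inequality.* For $x\ne x'$, put

$$m=\tfrac12(x+x'),\qquad x-x'=r\nu\ \text{ with }|\nu|=1,\qquad \delta=p(x)-p(x'),\qquad F=-\delta\cdot\nu .$$

With $\partial_r$ taken at fixed $m$ and $\nu$, consider

$$\mathcal G=4T_c\,\partial_r^2+\mathrm{Tr}\big[(T-T_c\nu\nu^\top)\nabla_m^2\big]-2p(x)\cdot\nabla_x-2p(x')\cdot\nabla_{x'} .$$

This operator is degenerate elliptic, because $T\succeq T_cI$. On functions of $x$ alone, or of $x'$ alone, it acts as $\Delta_T-2p\cdot\nabla$. Thus $(\partial_\tau-\mathcal G)\delta=0$.

The second-order part of $\mathcal G$ commutes with multiplication by $\nu$. The first-order part gives $\mathcal Gr=2F$ and $\mathcal G\nu=-2(\delta+F\nu)/r$. Therefore

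$$(\partial_\tau-\mathcal G)F=-\frac2r\big(|\delta|^2-F^2\big)\le0,\qquad(\partial_\tau-\mathcal G)\,\omega(\tau,r)=2(\omega-F)\,\partial_r\omega .$$

So $\Phi=F-\omega$ satisfies $(\partial_\tau-\mathcal G)\Phi\le2(\partial_r\omega)\Phi$ off the diagonal $x=x'$. Moreover, $\Phi$ extends continuously by zero to the diagonal, grows at most linearly, and is nonpositive at $\tau=0$.

*The maximum principle.* Let $\chi=1+|x|^2+|x'|^2$. Since $p$ grows at most linearly, $\mathcal G\chi\le C\chi$. Fix $\lambda>C+2\sup|\partial_r\omega|$ and $\epsilon>0$.

Suppose that $\Phi-\epsilon e^{\lambda\tau}\chi$ reaches zero. It does so for a first time $\tau>0$, at a point off the diagonal. At that point,

$$0\le(\partial_\tau-\mathcal G)(\Phi-\epsilon e^{\lambda\tau}\chi)\le(2\partial_r\omega+C-\lambda)\,\epsilon e^{\lambda\tau}\chi<0,$$

a contradiction. Letting $\epsilon\to0$ gives $F\le\omega(\tau,r)$. Dividing by $r$ and letting $r\to0$ gives $K\succeq-\kappa I$. ∎

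### C. General cycles

We now run the two flows together.

**Lemma 3.** *Let $\rho$ have finite Fisher information and finite moments of all orders. Let $U\in C^1$ have finite barrier and a gradient of polynomial growth. Then*

$$(\Delta T)^2\,\mathcal K(\rho)\le\frac{2\bar T}{T_hT_c}\,e^{4\mathcal B(U)/T_c}\,\|\nabla U+Ts\|^2 .$$

*Proof.* Suppose first that $U$ and $\omega_0$ are as in Lemma 2. Let

$$u=-p-Ts^\tau$$

be the velocity that the flattened potential would produce in the diffused state. In general $u\neq v^\tau$. However, $\|u\|\to\|\nabla U+Ts\|$ as $\tau\to0$.

By (11) and (16),

$$(\partial_\tau-\mathcal L)u=2\big((p+Ts^\tau)\cdot\nabla\big)p=-2Ku .$$

Hence (12) and Lemma 2 give

$$\frac{d}{d\tau}\|u\|^2+2\sum_kT_k\|\partial_ku\|^2=-4\langle u,Ku\rangle\le4\kappa\|u\|^2 .$$

Multiplying by $\exp(-4\int_0^\tau\kappa)$ and integrating, we obtain

$$2\int_0^\infty\sum_kT_k\|\partial_ku\|^2\,d\tau\le e^{4\beta}\,\|\nabla U+Ts\|^2. \tag{17}$$

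Since $\nabla p$ is symmetric, $\Delta T\,G_{ij}=\partial_iu_j-\partial_ju_i$ for $i\in\mathsf H$ and $j\in\mathsf C$. Consequently,

$$(\Delta T)^2G_{ij}^2\le\Big(\frac1{T_h}+\frac1{T_c}\Big)\big(T_h(\partial_iu_j)^2+T_c(\partial_ju_i)^2\big).$$

Summing over $i,j$, integrating and using (17) proves the claimed inequality with $e^{4\beta}$ as the exponential factor.

For a general $U$ with modulus $\omega_0$, Appendix C provides smooth potentials whose gradients converge to $\nabla U$ in $L^2(\rho)$ and whose moduli converge to $\omega_0$ in $L^1$. The left side of the inequality does not involve the potential, so the inequality passes to the limit. Finally, take the infimum over $\omega_0$. ∎

*Proof of Theorem 1.* By (2), Lemma 3 applies at almost every $t$. Therefore

$$(\Delta T)^2\oint\mathcal K(\rho_t)\le\frac{2\bar T}{T_hT_c}\,e^{4\mathcal B/T_c}\,\mathcal D .$$

Also, $(\sqrt{T_c\mathcal D_h}+\sqrt{T_h\mathcal D_c})^2\le2T_hT_c\,\sigma$. Inserting both bounds in Lemma 1 gives (6).

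Every $\Theta$ in (7) satisfies $\Theta\ge\bar T$. Hence both $\mathcal D$ and $\bar T\sigma$ are at most $\mathcal D_h+(\Theta/T_c)\mathcal D_c$. By (3) and (6),

$$\mathcal Q_h+\frac{\Theta}{T_c}\mathcal Q_c=(T_h-\Theta)\mathcal I-\mathcal D_h-\frac{\Theta}{T_c}\mathcal D_c\le\sqrt{\bar T\sigma\mathcal D}-\mathcal D_h-\frac{\Theta}{T_c}\mathcal D_c\le0 .$$

This is (7). The smallest admissible $\Theta$ gives (8). When $\mathcal B=0$, the largest gives $-\mathcal W_{\rm out}\ge\frac32\Delta T\,\mathcal Q_c/T_c$, which is the bound for refrigerators. ∎

### D. Efficiency at high barriers

The cycle for Theorem 2 is in the spirit of Szilard's engine and Landauer's erasure [18]. A well is split in two along a hot axis, the pair is rotated onto a cold axis, and there the wells are merged. Housekeeping losses arise only from the rare visits to the region between the wells.

*Proof of Theorem 2.* Let $R=\sqrt{2b}$ and $R_0=R\sqrt{T_hT_c}/\bar T\le R$. Fix $0<\alpha<1/T_h$ and set $t_f=e^{\alpha R_0^2/4}$. Below, $R$ is large, and the constants $C$ depend only on $n$, $T$ and $\alpha$.

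*The protocol.* Let $a(t)$ traverse three strokes, each at constant speed and in time $t_f/3$:

1. from $0$ out to distance $R$ along a hot axis;
2. along a quarter circle to a cold axis;
3. back to $0$ along that axis.

Define

$$U=\tfrac12|x|^2+\tfrac12|a|^2-\theta\log\cosh y,\qquad y=\frac{a\cdot x}{\theta},\qquad\theta=\frac{a^\top Ta}{|a|^2},$$

with $U=\frac12|x|^2$ when $a=0$. Since $\nabla U=x-a\tanh y$, the function $\min\{R^2r/T_c,(2R-r)_+\}$ is a modulus. Thus $\mathcal B\le R^2/2=b$.

Let $d=\min_\pm|x\pm a|$. Then $\frac12d^2\le U\le\frac12d^2+T_h\log2$. Moreover,

$$\partial_tU=\dot a\cdot(a-x\tanh y)+\dot\theta\,\phi(y),\qquad\phi(y)=y\tanh y-\log\cosh y. \tag{18}$$

The function $\phi$ increases with $|y|$ from $0$ to $\log2$. Hence $|\partial_tU|\le CR(R+d)/t_f$.

*The periodic state.* Direct computation gives

$$\Delta_TU=\mathrm{Tr}\,T-|a|^2\,\mathrm{sech}^2y,\qquad|\nabla U|^2+|a|^2\,\mathrm{sech}^2y\ge d^2 .$$

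It follows that

$$(\partial_t+\Delta_T-\nabla U\cdot\nabla)e^{\alpha U}\le\alpha e^{\alpha U}\big[\partial_tU+\mathrm{Tr}\,T-(1-\alpha T_h)d^2\big]\le C_0-e^{\alpha U},$$

with $C_0\ge1$ independent of $R$.

The drift is odd and Lipschitz. The period map therefore sends the convex, weakly compact set of even probability measures with $\int e^{\alpha|x|^2/2}d\rho\le C_0$ continuously into itself. A fixed point gives a cycle of even states with

$$\int e^{\alpha d^2/2}\rho_t\,dx\le C_0\quad\text{for all }t. \tag{19}$$

*The entropy production.* We compare $\rho_t$ with the mixture $\pi_t=\frac12\mathcal N(a,T)+\frac12\mathcal N(-a,T)$. Put

$$z=a^\top T^{-1}x,\qquad w=\dot a\tanh z,\qquad\xi=\nabla\log(\rho/\pi),\qquad\varepsilon=a(\tanh y-\tanh z).$$

Then $\partial_t\pi+\nabla\cdot(\pi w)=0$ and $v=\varepsilon-T\xi$. On the radial strokes $y=z$, so $\varepsilon=0$.

On the arc we use Kantorovich's inequality, $a^\top T^{-1}a\ge R_0|T^{-1}a|$. If $|x-a|=d\le R_0$, it shows that both $y$ and $z$ are at least $R(R_0-d)/T_h$. Since $1-\tanh q\le2e^{-2q}$, we get

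$$|\varepsilon|^2\le4R^2e^{-4R(R_0-d)/T_h}\le4R^2e^{-\alpha(R_0^2-d^2)/2}.$$

The last bound holds near $-a$ by symmetry, and it holds trivially when $d>R_0$. So (19) gives $\|\varepsilon\|\le CR/t_f$. We also have $\|w\|\le CR/t_f$.

Integration by parts gives $\int\rho\,\partial_t\log\pi=\langle w,\xi\rangle$. The periodicity of $\int\rho\log\pi$, together with (2), then gives $\oint\langle v-w,\xi\rangle=0$. Equivalently,

$$\oint\langle\xi,T\xi\rangle=\oint\langle\varepsilon-w,\xi\rangle .$$

By the Cauchy–Schwarz inequality and $v=\varepsilon-T\xi$,

$$\oint\|\xi\|^2\le CR^2/t_f,\qquad\sigma\le CR^2/t_f. \tag{20}$$

*The work.* Since $\int U\rho$ is periodic, $\mathcal W_{\rm out}=-\oint\int\rho\,\partial_tU$. We first replace $\rho$ by $\pi$.

An even function has the same integral against $\pi$ as against $\mathcal N(a,T)$. The Gaussian Poincaré inequality therefore applies to the even function $f=\sqrt{\rho/\pi}$, with a constant independent of $R$:

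$$\int(\sqrt\rho-\sqrt\pi)^2\le2\,\mathrm{Var}_\pi f\le2T_h\int|\nabla f|^2\pi=\tfrac12T_h\|\xi\|^2 .$$

By the Cauchy–Schwarz inequality, (19) and (20),

$$\oint\Big|\int(\rho-\pi)\,\partial_tU\Big|\le\frac{CR^2}{t_f}\oint\|\xi\|\le\frac{CR^3}{t_f}\longrightarrow0 .$$

On the radial strokes $\partial_tU=-\theta\,\partial_t\log\pi$, so $\int\pi\,\partial_tU=0$.

On the arc we may average the even function (18) over $\mathcal N(a,T)$. Under this law $y$ is Gaussian, with mean and variance both equal to $R^2/\theta$. The first term of (18) has mean $\mathbb E[\dot a\cdot x\,(1-\tanh y)]$, whose time integral is $O(R^2e^{-R^2/C})$. In the second term, $\mathbb E\,\phi(y)\to\log2$ uniformly, while $\theta$ decreases from $T_h$ to $T_c$. Hence $\mathcal W_{\rm out}\to\Delta T\log2$.

Finally, (4) and (20) give

$$\eta_C-\eta=\frac{T_c\sigma}{\mathcal Q_h}\le Cb\,\exp\Big(-\frac{\alpha T_hT_c}{2\bar T^2}\,b\Big).$$

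Choosing $\alpha$ close enough to $1/T_h$ completes the proof. ∎

## IV. Concluding remarks

For an overdamped engine driven by a potential, the heat leak between two simultaneously acting baths cannot be made negligible by slow driving, by reshaping a convex trap, or by adding degrees of freedom. A convex trap does no better than a reversible engine whose hot bath is at the mean temperature $\bar T$. Approaching the Carnot efficiency requires a growing barrier, and two wells suffice.

The constants remain to be determined. The two rates in (9) differ by a factor of essentially $4\bar T^2/T_c^2$, and we do not claim that $(T_h-T_c)/(T_h+T_c)$ is the best bound for convex traps. Although Theorem 1 does not involve the dimension, the barrier (5) can grow with the number of bistable DoF, so a local measure of non-convexity would be useful for large systems. Inertia and non-conservative forces lie outside the present analysis.

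## Appendix

### A. Smoothing, and proof of (2)

For $g\in L^2(\rho)$ write $g^\tau(x)=\mathbb E[g(X)\mid Y_\tau=x]$. Then $\|g^\tau\|\le\|g\|$, and $g^\tau(Y_\tau)\to g(X)$ in $L^2$ as $\tau\to0$. For bounded Lipschitz $g$, this holds because $g^\tau(Y_\tau)$ is at least as close to $g(X)$ in $L^2$ as $g(Y_\tau)$ is. The general case follows by density.

With no regularity assumed of $\rho$, we have

$$s^\tau=-(2\tau T)^{-1/2}\,\mathbb E[N\mid Y_\tau=\cdot\,],$$

and (10) holds with $v^\tau=-(\nabla U)^\tau-Ts^\tau$.

Differentiating the Gaussian kernel shows that every derivative of $s^\tau$ or $v^\tau$ in $(\tau,x)$ is a polynomial in conditional expectations of polynomials in $N$ and $\nabla U(t,X)$. These derivatives therefore lie in every $L^q(\rho^\tau)$ with $q<\infty$, uniformly in $t$ and locally uniformly in $\tau>0$. In addition, $\log\rho^\tau$ grows at most quadratically, and the field $p$ of Lemma 2 at most linearly. All the integrands and fluxes used above are thus integrable, which justifies differentiating under the integral and integrating by parts.

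Periodicity of $\int\rho^\tau\log\rho^\tau$ now gives $\oint\langle v^\tau,s^\tau\rangle=0$. Inserting the formula for $v^\tau$ yields

$$\oint\|s^\tau\|^2\le T_c^{-2}\oint\|\nabla U\|^2 .$$

Lower semicontinuity of the Fisher information and Fatou's lemma give the first part of (2). For almost every $t$, the fields $s^\tau$ and $v^\tau$ are then the conditional expectations of $s$ and $v$. Letting $\tau\to0$, dominated convergence gives the second part of (2), and also $\mathcal I(0^+)=\mathcal I$.

### B. Solving (16)

Let $L>0$ be a Lipschitz constant of $p_0=\nabla U$, and let $\tau\le1/(8L)$. For a field $q(\tau,x)$ that is $2L$-Lipschitz in $x$, set

$$(\Psi q)(\tau,x)=\mathbb E\,p_0(Z_\tau),\qquad dZ_t=-2q(\tau-t,Z_t)\,dt+\sqrt{2T}\,dB_t,\quad Z_0=x .$$

Then $p=\Psi q$ solves $\partial_\tau p=\Delta_Tp-2(q\cdot\nabla)p$. Gronwall's inequality gives three facts:

- $\Psi q$ has Lipschitz constant at most $Le^{1/2}\le2L$.
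- The condition $|q(\tau,0)|\le M$ is preserved by $\Psi$ if $M$ is large.
- Under that condition, $\mathbb E(A+|Z_t|)\le2(A+|x|)$ if $A$ is large.

On such fields, $\Psi$ contracts the norm $\sup|q|/(A+|x|)$ by the factor $4L\tau e^{4L\tau}\le e^{1/2}/2<1$.

Start the iteration from $q=p_0$. After $k\ge2$ spatial differentiations, the equation is linear in the derivatives of order $k$, with coefficients and sources involving only orders $1$ to $k-1$. Induction on $k$ and Gronwall's inequality bound these derivatives uniformly along the iteration. The limit is therefore a smooth solution of (16). Since the time step depends only on $L$, the solution continues as long as $K=\nabla p$ is bounded.

Differentiating (16) gives

$$(\partial_\tau-\Delta_T+2p\cdot\nabla)K=-2K^2 .$$

Put $S=K-K^\top$. Since $K^2-(K^\top)^2=SK+K^\top S$, the matrix $S$ is a bounded solution of a homogeneous linear system with zero initial value. It vanishes, by the Feynman–Kac formula and Gronwall's inequality. Then $K^2\succeq0$, and the same formula gives $K\preceq LI$.

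### C. Approximating the potential

Let $U\in C^1$ have a modulus $\omega_0$ with Lipschitz constant $\ell$. Then $U+\frac\ell2|x|^2$ is convex. For small $\lambda>0$, the map $x\mapsto x+\lambda\nabla U(x)$ therefore has an inverse $J$, with Lipschitz constant at most $k=(1-\lambda\ell)^{-1}\le2$.

The Moreau envelope $U_\lambda(x)=\min_{x'}\{U(x')+|x-x'|^2/(2\lambda)\}$ has the Lipschitz gradient

$$\nabla U_\lambda(x)=\nabla U(J(x))=(x-J(x))/\lambda .$$

Since $x=J(x+\lambda\nabla U(x))$, we have $|\nabla U_\lambda|\le2|\nabla U|$, and $J(x)\to x$ as $\lambda\to0$. By dominated convergence, $\nabla U_\lambda\to\nabla U$ in $L^2(\rho)$.

To find a modulus of $U_\lambda$, put

$$\zeta=x-x',\qquad\zeta_0=J(x)-J(x'),\qquad\delta=\nabla U_\lambda(x)-\nabla U_\lambda(x'),$$

so that $\zeta=\zeta_0+\lambda\delta$. If $\delta\cdot\zeta<0$, then $|\zeta|\le|\zeta_0|\le k|\zeta|$ and

$$-\delta\cdot\zeta\le-\delta\cdot\zeta_0\le|\zeta_0|\,\omega_0(|\zeta_0|).$$

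Thus $k\max_{1\le c\le k}\omega_0(cr)$ is a modulus of $U_\lambda$, and it tends to $\omega_0$ in $L^1$ as $\lambda\to0$.

Finally, mollify $U_\lambda$. This preserves the modulus, bounds all derivatives of orders $\ge2$, and changes the gradient by a uniformly small amount.
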